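# MYCIELSKI-REGULAR ROTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mycielski's algorithm predicts the value of a function at a point by its value at the nearest of $n$ sample points. We take the sample to be an orbit $x, x+\alpha, x+2\alpha,\dots$ of an ergodic rotation of the flat torus $\mathbb R^d/\mathbb Z^d$. We show that the predictions converge in Lebesgue measure, for every measurable function and almost every $x$, if and only if the Voronoi tessellations of the orbit are moderated, and that this happens if and only if $\alpha$ is badly approximable. For almost every $\alpha$ we prove a zero-one law for the measure of the largest Voronoi tile, with critical order $(\log n)^{2/(d+1)}/n$. We also show that, for almost every $\alpha$, a modulus of continuity in measure of order $(\log 1/\delta)^{-\gamma}$ guarantees convergence for almost every $x$ exactly when $\gamma>2/(d+1)$.

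*Mathematical Reviews subject classification:* Primary: 28A20; Secondary: 11J83, 37A44

*Key words:* Voronoi tessellations, nearest neighbor rule, Kronecker sequences, badly approximable vectors

## 1 Introduction

Let $(X,\rho)$ be a metric space with a Borel probability measure $\mu$, and let $f:X\to\mathbb R$ be measurable. Given a sequence $\omega=(x_k)_{k=0}^\infty$ in $X$, put $F(\omega\restriction n,f)(y)=f(x_k)$, where $k<n$ is the least index minimizing $\rho(y,x_k)$. The points $y$ with a given index $k$ form the *Voronoi tile* of $x_k$.

Suppose that $\omega$ is drawn from a measure $\lambda$ on $X^{\mathbb N}$ whose marginals all equal $\mu$. There are two senses in which this algorithm may learn $f$. The first is that
$$\lim_{n\to\infty}\lambda\{\omega:|F(\omega\restriction n,f)(x_n)-f(x_n)|<\epsilon\}=1\quad\text{for every }\epsilon>0. \tag{1}$$
The second is that
$$F(\omega\restriction n,f)\to f\ \text{ in $\mu$-measure, for $\lambda$-almost every }\omega. \tag{2}$$

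For independent samples, that is, for $\lambda=\mu^{\mathbb N}$, Mycielski [13] proved (1) for all Radon probability measures on $\mathbb R^d$ and suggested (2). Fremlin [10] calls $\mu$ *Mycielski-regular* if (2) holds for all $f$. He gave a sufficient condition, that $\mu$ have *moderated Voronoi tessellations*, and verified it for Lebesgue measure on the cube. Bass [3] verified it for Hausdorff measure on self-similar sets with the open set condition, and raised the question whether (1) implies (2). For measures with a density, see also Penrose [15].

These arguments use independence to keep the tiles small, but the definitions make sense for any stationary $\lambda$. It is natural to try them on the standard example of an evenly spread sample, the orbit of an ergodic rotation $x\mapsto x+\alpha$ of the torus $\mathbb T^d$, with $\mu$ Lebesgue measure. We ask: *which rotations are Mycielski-regular?*

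Every ergodic rotation satisfies (1). In Theorem 3.2 we show that it satisfies (2) for all $f$ if and only if it has moderated Voronoi tessellations, and if and only if $\alpha$ is badly approximable. So in this class Fremlin's condition is necessary as well as sufficient, and (1) does not imply (2) for almost every $\alpha$. For every ergodic $\alpha$ that is not badly approximable there are open sets of arbitrarily small measure which, from *every* starting point, the algorithm infinitely often takes to cover nearly half of the torus. The constant one half is optimal.

We then measure the failure for typical $\alpha$. Let $v^*(n)$ be the measure of the largest tile of the first $n$ points. Theorem 4.1 gives the sharp exponent in the tail of $nv^*(n)$ for random $\alpha$. Theorem 4.4 is a zero-one law, which implies that
$$\limsup_{n\to\infty}\frac{\log (nv^*(n))}{\log\log n}=\frac2{d+1}\quad\text{for almost every }\alpha. \tag{3}$$
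Theorem 4.5 shows that, for almost every $\alpha$, the number $2/(d+1)$ is also the critical exponent of logarithmic smoothness that $f$ needs for (2).

Nobel [14] showed that no classification or regression procedure is consistent for all ergodic processes. Dasgupta and So [8] proved an averaged form of consistency for the nearest neighbor rule under dependent sampling, but their domination hypothesis excludes deterministic orbits. The Voronoi diagrams of rotation orbits were studied by Chevallier [7], and their nearest neighbor distances by Haynes and Marklof [11]. Dick, Goda, Larcher, Pillichshammer and Suzuki [9] showed that an orbit is quasi-uniform exactly when $\alpha$ is badly approximable. This yields the easy half of Theorem 3.2. It does not yield the converse, since a few large tiles do not by themselves prevent convergence in measure.

For $d=1$, formula (3) follows from the three gap theorem and the metric theory of continued fractions. For $d\ge2$, bounding the tiles by the covering radius gives only the exponent $1$, and we have not found the true exponent in the literature. Our counterexamples owe their idea to the divergence of Riemann sums (Rudin [16]) and of moving ergodic averages (Bellow, Jones and Rosenblatt [4]). The exponent $(d+1)/2$ comes from the volume of a spherical cap, as in the work of Bárány and Larman [2] on lattice points in a ball. Strömbergsson [19] has related estimates for random lattices avoiding convex sets.

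## 2 Foundations

We begin with notation. The torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carries the Euclidean quotient metric and Lebesgue measure $\mu$. We write $|z|$ for the Euclidean norm. For real $t$, let $\langle t\rangle\in(-\frac12,\frac12]$ be its representative modulo $1$, and let $\|t\|=|\langle t\rangle|$. Congruences between real numbers are modulo $1$. The constants in $\ll$ depend only on $d$ and on any subscripts.

We call $\alpha\in\mathbb R^d$ *ergodic* if $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$. For such $\alpha$ put $\omega_x=(x+k\alpha)_{k\ge0}$, and let $\lambda$ be the distribution of $\omega_x$ when $x$ has distribution $\mu$. Let $v(n,k)$ be the measure of the tile of $x+k\alpha$ among the first $n$ points. Let $R_n$ be the largest distance from a point of $\mathbb T^d$ to the set of these $n$ points. Neither quantity depends on $x$, and $R_n\to0$.

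**Definition 2.1.** *An ergodic $\alpha$ is* Mycielski-regular *if (2) holds for every measurable $f:\mathbb T^d\to\mathbb R$. It has* moderated Voronoi tessellations *if for every $\epsilon>0$ there is an $M$ such that*
$$\sum\{v(n,k): 0\le k<n,\ v(n,k)\ge M/n\}<\epsilon\quad\text{for all large }n.$$

The second condition is Fremlin's [3, Definition 2.4] for our $\lambda$, since each probability in his series is now $0$ or $1$.

For integers $p,q\ge0$ define the convex body
$$Q(p,q)=\{u\in\mathbb R^d:|u|\le|u-j\alpha-m|\text{ whenever }-p\le j\le q,\ m\in\mathbb Z^d\}.$$
It lies in $[-\frac12,\frac12]^d$ and has $0$ in its interior. Up to a null set, the tile of $x+k\alpha$ is $x+k\alpha+Q(k,n-1-k)$. The bodies decrease in $p$ and $q$, and $Q(p,q)=-Q(q,p)$. Hence
$$v(n,k)=v(n,n-1-k),\qquad v^*(n):=\max_k v(n,k)\le\operatorname{vol}Q(0,\lfloor n/2\rfloor), \tag{4}$$
and $v^*(n)$ is nonincreasing in $n$.

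Let $D(s,t)=\min(1,|s-t|)$. We define the error and the modulus of continuity in measure by
$$e_n(f,x)=\int D\big(F(\omega_x\restriction n,f),f\big)\,d\mu,\qquad \Omega_f(\delta)=\sup_{|z|\le\delta}\int D(f(y+z),f(y))\,d\mu(y).$$
Thus (2) says that $e_n(f,x)\to0$ for almost every $x$. If $f$ is a characteristic function, $e_n(f,x)$ is the measure of the set on which the prediction is wrong. For every measurable $f$ we have $\Omega_f(\delta)\to0$ as $\delta\to0$.

**Example.** Let $d=1$ and $\alpha=p/q+\theta$, where $p/q$ is in lowest terms and $\theta>0$ is very small. For $n$ near $1/(100q\theta)$, the sample forms $q$ clusters which span about one hundredth of the circle. The gaps between the clusters are shared by the first $q$ and the last $q$ points. So the last $q$ points, a negligible part of the sample, decide the prediction on nearly half of the circle. The main task in higher dimensions is to find and measure this effect when the clusters are replaced by thickened subtori.

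### 2.1 The Condition for a Rotation to be Mycielski-Regular

If $f,g$ are measurable and $h=D(f,g)$, the triangle inequality gives
$$e_n(f,x)\le\sum_{k<n}v(n,k)h(x+k\alpha)+e_n(g,x)+\int h\,d\mu. \tag{5}$$
Put $\mathcal Mh(x)=\sup_n\frac1n\sum_{k<n}h(x+k\alpha)$. The maximal ergodic theorem states that $\mu\{\mathcal Mh>t\}\le t^{-1}\int h\,d\mu$. Part (b) below is the analogue of Fremlin's theorem [3, Theorem 2.5].

**Theorem 2.2.** *Let $\alpha$ be ergodic and $f$ measurable.*

(a) *Statement (1) holds.*

(b) *If $\alpha$ has moderated Voronoi tessellations, then (2) holds.*

(c) *In all cases, $\limsup_n e_n(f,x)\le\frac12$ for almost every $x$.*

PROOF. The point selected for $x_n=x+n\alpha$ is $x_n+z_n$, where $z_n$ does not depend on $x$ and $|z_n|\le R_n$. Since $\Omega_f(R_n)\to0$, we get (a).

Choose continuous functions $g_j$ such that $h_j=D(f,g_j)$ has integral at most $4^{-j}$. By the maximal ergodic theorem and the Borel–Cantelli lemma, $\mathcal Mh_j\to0$ almost everywhere. Also $e_n(g_j,x)\to0$ as $n\to\infty$. If $M$ corresponds to $\epsilon$ in Definition 2.1, then (5) gives
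$$\limsup_n e_n(f,x)\le\epsilon+M\,\mathcal Mh_j(x)+4^{-j}.$$
This proves (b).

For (c), let $p=\lfloor(n-1)/2\rfloor$. By (4), the tiles with $k>p$ have total measure at most $\frac12$. For $k\le p$ put $u_k=\operatorname{vol}Q(k,p)$. Then $u_k$ is nonincreasing in $k$, and $v(n,k)\le u_k\le v(p+1,k)$. In particular $\sum_{k\le p} u_k\le1$, and summation by parts gives
$$\sum_{k\le p}v(n,k)h_j(x+k\alpha)\le\sum_{k\le p}u_kh_j(x+k\alpha)\le\mathcal Mh_j(x).$$
Hence $\limsup_ne_n(f,x)\le\frac12+\mathcal Mh_j(x)+4^{-j}$. Let $j\to\infty$. □

### 2.2 Closed Subgroups and Diophantine Approximation

To a subgroup $\Gamma$ of $\mathbb Z^d$ we attach the subspace $U=\Gamma^\perp$ of $\mathbb R^d$, the orthogonal projection $P$ onto $U$, and the closed group
$$G=\{y\in\mathbb R^d:b\cdot y\in\mathbb Z\text{ for all }b\in\Gamma\}.$$
Thus $G=U+\Gamma^*$, where $\Gamma^*\subseteq U^\perp$ is the lattice dual to $\Gamma$.

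Let $\Gamma$ have rank $s$ and covolume $\Delta$ in its span, with $\Delta=1$ if $s=0$. Then
$$\operatorname{Card}\{b\in\mathbb Z^d/\Gamma:|Pb|\le H\}\ll\Delta H^{d-s}\qquad(H\ge1). \tag{6}$$
Indeed, the cubes $b+[0,1)^d$ of distinct classes have disjoint images of volume $1$ in $\mathbb R^d/\Gamma$, and these lie in the set $\{|Pz|\le H+\sqrt d\}$.

The next lemma is Khintchine's quantitative form of Kronecker's theorem (see [5, Chapter V]), adapted to $G$.

**Lemma 2.3.** *There is a constant $C_0=C_0(d)\ge1$ with the following property. Let $\beta,y\in G$, $t\in\mathbb R$ and $W,r>0$. Suppose that no $(k,m)\in\mathbb Z\times\mathbb Z^d$ satisfies*
$$|k-t|<W,\qquad k\beta+m-y\in U,\qquad|k\beta+m-y|<r. \tag{7}$$
*Then there are $a\in\mathbb R$ and $b\in\mathbb Z^d$ with*
$$a\equiv b\cdot\beta,\qquad|a|\le C_0/W,\qquad|Pb|\le C_0/r,\qquad b\cdot y-at\notin\mathbb Z.$$

PROOF. Choose $\tau>0$ smaller than the length of every nonzero vector of $\Gamma^*$. Give $\mathbb R\times\mathbb R^d$ the Euclidean norm
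$$|(\sigma,z)|_0^2=\sigma^2/W^2+|Pz|^2/r^2+|z-Pz|^2/\tau^2.$$
By hypothesis, $(t,y)$ is at distance at least $1$ from the lattice $L=\{(k,k\beta+m):k\in\mathbb Z,\ m\in\mathbb Z^d\}$.

By reduction theory [6], $L$ has a basis $\ell_0,\dots,\ell_d$ with $\prod|\ell_i|_0\ll\operatorname{covol}L$. The coordinate functional $\xi_i$ therefore has norm $\ll1/|\ell_i|_0$. Rounding the coordinates of $(t,y)$ gives $1\le\sum_i\|\xi_i(t,y)\|\,|\ell_i|_0$. So for some $i$ we have $\xi_i(t,y)\notin\mathbb Z$, and $\xi_i$ has norm $\ll1$. As $\xi_i$ is integral on $L$, it has the form $\xi_i(\sigma,z)=b\cdot z-a\sigma$ with $b\in\mathbb Z^d$ and $a\equiv b\cdot\beta$. Its norm is at least $W|a|$ and at least $r|Pb|$. □

Apply the lemma with $\Gamma=\{0\}$, $\beta=\alpha$, $t=W=n/2$, $r=R_n$, and $y$ a point farthest from $0,\alpha,\dots,(n-1)\alpha$. If $n>2C_0$, the resulting $b$ is nonzero. We conclude that, for $\kappa>0$,
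$$\inf_{b\ne0}|b|^\kappa\|b\cdot\alpha\|>0\quad\Longrightarrow\quad R_n=O(n^{-1/\kappa}). \tag{8}$$
The vector $\alpha$ is *badly approximable* if the hypothesis of (8) holds with $\kappa=d$. Such vectors form a null set. On the other hand, by the Borel–Cantelli lemma, almost every $\alpha$ satisfies $\|b\cdot\alpha\|\ge|b|^{-d-1}$ for all but finitely many $b$.

For ergodic $\alpha$ we define *best approximations* $b_1,b_2,\dots\in\mathbb Z^d$ as follows. The vector $b_1$ minimizes $\|b\cdot\alpha\|$ among those of length $1$. The vector $b_{j+1}$ minimizes it among the shortest nonzero $b$ with $\|b\cdot\alpha\|<\|b_j\cdot\alpha\|$. Choose signs so that $a_j=\langle b_j\cdot\alpha\rangle>0$. Then $a_j\to0$, and
$$\|b\cdot\alpha\|\ge a_j\quad\text{whenever }0<|b|<|b_{j+1}|. \tag{9}$$
The following criterion is due to Akhunzhanov and Moshchevitin [1, Theorem 1]. They use the maximum norm, so we include a proof.

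**Lemma 2.4.** *If $\alpha$ is ergodic and $\sup_j a_j/a_{j+1}<\infty$, then $\alpha$ is badly approximable.*

PROOF. Choose $K\ge1/a_1$ with $a_j\le Ka_{j+1}$ for all $j$. The lattice
$$\Lambda=\{(a,b)\in\mathbb R\times\mathbb Z^d:a\equiv b\cdot\alpha\}$$
has covolume $1$ and contains the vectors $z_i=(a_i,b_i)$. It has a basis of vectors with $|a|,|b|\le1$.

Fix $j$, and list $z_j,z_{j-1},\dots,z_1$ followed by this basis. Keep each vector that is not in the span of its predecessors. The $d+1$ vectors kept have determinant at least $1$ in absolute value. Each kept vector $(a,b)$ other than $z_j$ has $|a|\le Ka_i$ for some $z_i$ earlier in the list. Subtracting $(a/a_i)z_i$ from it preserves the determinant, makes its first coordinate zero, and leaves a vector of length at most $(1+K)|b_j|$. Hence $1\le a_j(1+K)^d|b_j|^d$. Together with (9), this proves the lemma. □

## 3 Rotations and Mycielski-Regularity

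We first give a geometric lemma. It says that if the orbit fills a closed subgroup much faster than it drifts away from it, then the newest points own almost half of the torus.

**Lemma 3.1.** *Let $\alpha$ be ergodic, $K\ge1$, $J$ a positive integer and $0<\epsilon\le\frac1{10}$. Let $\Gamma$ be a subgroup of $\mathbb Z^d$, and let $b\in\Gamma$ and $w\in U^\perp$ be such that $\beta=\alpha-w\in G$ and $a=b\cdot w>0$. Put*
$$B=|b|,\qquad N=\frac1{Ja},\qquad W=\epsilon N,\qquad r=\frac{\sqrt\epsilon}{JB}.$$
*Assume the following.*

(R1) *We have $|w|\le Ka/B$, and $\Gamma$ has a basis of vectors of length at most $KB$ whose dual basis consists of vectors of length at most $K/B$.*

(R2) *We have $W\ge1$, and every $(a',b')\in\mathbb R\times\mathbb Z^d$ with $a'\equiv b'\cdot\beta$, $|a'|\le C_0/W$ and $|Pb'|\le C_0/r$ satisfies $a'=0$ and $b'\in\Gamma$.*

*Then there is a constant $C_1=C_1(d,K)$ such that*
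$$\sum_{k>n-1-3W}v(n,k)\ge\frac12-\frac{C_1}J\qquad\text{whenever }N\le n-1\le3N. \tag{10}$$
*Moreover, the open set $E=\{y\in\mathbb T^d:\|Jb\cdot y\|<4\epsilon\}$ has measure $8\epsilon$, and for every $x$ there is an $n>N$ such that $F(\omega_x\restriction n,\chi_E)=1$ on a set of measure at least $\frac12-C_1/J$.*

PROOF. By (R2) and Lemma 2.3, the system (7) has a solution for every $y\in G$ and every $t$. Since $|w|\ge a/B$, we also have
$$\frac1{JB}\le N|w|\le\frac K{JB}. \tag{11}$$
Call $k$ a *middle index* if $3W\le k\le n-1-3W$. Let $k$ be such an index and let $u\in Q(k,n-1-k)$. Then
$$|u|\le|u-j\alpha-m|\qquad\text{for }|j|\le3W,\ m\in\mathbb Z^d. \tag{12}$$
By (R1), $u$ is within $dK/B$ of a point $y\in G$. Solving (7) for this $y$ and $t=0$, we get from (12) that $|u|\le dK/B+r+W|w|\ll_K1/B$.

Next solve (7) for $y=Pu$ and $t=\pm2W$. This gives $j$ with $W<\pm j<3W$ and $z=j\beta+m\in U$ with $|z-Pu|<r$. As $j\alpha+m=z+jw$, (12) yields
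$$0\le|z-Pu|^2-|Pu|^2+j^2|w|^2-2j\,u\cdot w.$$
Using both signs and (11), we obtain
$$\frac{|u\cdot w|}{|w|}\le\frac{r^2}{2W|w|}+2W|w|\ll_K\frac1{JB}.$$

Modulo $G$, the point $k\alpha+u$ equals $\zeta=kw+u-Pu\in U^\perp$. We have shown that $|\zeta|\ll_K1/B$ and that the component of $\zeta$ along $w$ is $\ll_K1/(JB)$. If $\Gamma$ has rank $s$, all such $\zeta$ lie in a set of $s$-dimensional volume $\ll_KJ^{-1}B^{-s}$.

The quotient map from $\mathbb T^d$ to $\mathbb R^d/G=U^\perp/\Gamma^*$ carries $\mu$ to normalized Haar measure. This is $\Delta$ times $s$-dimensional volume, and $\Delta\le(KB)^s$. So the tiles with middle indices have total measure $\ll_K1/J$. The other indices satisfy $k<3W$ or $k>n-1-3W$. By (4) these two ranges carry equal measure, and (10) follows.

Finally, $Jb\cdot(x+k\alpha)\equiv Jb\cdot x+k/N$. Since $N\ge10$, there is an $n$ with $N\le n-1\le3N$ and $\|Jb\cdot(x+(n-1)\alpha)\|\le1/N\le\epsilon$. For this $n$, every $x+k\alpha$ with $n-1-3W<k\le n-1$ lies in $E$, and (10) gives the last assertion. □

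We can now answer the question of the introduction.

**Theorem 3.2.** *For ergodic $\alpha\in\mathbb R^d$ the following are equivalent:*

(a) *$\alpha$ is badly approximable;*

(b) *$\alpha$ has moderated Voronoi tessellations;*

(c) *$\alpha$ is Mycielski-regular.*

*If they fail, then for every $\eta\in(0,1)$ there is an open set $E\subseteq\mathbb T^d$ with $\mu(E)<\eta$ such that*
$$\limsup_{n\to\infty}\mu\{y:F(\omega_x\restriction n,\chi_E)(y)=1\}\ge\tfrac12\qquad\text{for every }x\in\mathbb T^d. \tag{13}$$

PROOF. If (a) holds, then $v^*(n)\le(2R_n)^d=O(1/n)$ by (8), which gives (b). Theorem 2.2 shows that (b) implies (c). Since (13) gives $\limsup_n e_n(\chi_E,x)\ge\frac12-\eta$, it remains to construct $E$ when (a) fails.

By Lemma 2.4 there is a sequence of indices $j$ along which $a_j/a_{j+1}\to\infty$. All limits below are taken along this sequence, which we thin out as needed. Write $b=b_{j+1}$, $a=a_{j+1}$ and $B=|b|$, and let
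$$\Lambda_j=\{(a'/a,\,b'/B):(a',b')\in\Lambda\}.$$
This lattice contains $(1,b/B)$. By (9), it has no nonzero point $(\sigma,z)$ with $|\sigma|<a_j/a_{j+1}$ and $|z|<1$. So its first minimum lies in $[1,\sqrt2]$.

We may assume that its first $s$ successive minima stay bounded and that the others tend to infinity. Let $\Lambda_j'$ be the intersection of $\Lambda_j$ with the span of vectors attaining the first $s$ minima. For any fixed $H$ and large $j$, every vector of $\Lambda_j$ of length at most $H$ lies in $\Lambda_j'$. In particular $(1,b/B)\in\Lambda_j'$.

The lattices $\Lambda_j'$ have bounded bases $(t_i/a,\,c_i/B)$, $1\le i\le s$, and their first minima are at least $1$. We may therefore assume that these bases converge to a basis of a lattice $\Lambda'$ of rank $s$. This lattice has no nonzero point in the cylinder $\mathbb R\times\{|z|<1\}$. By Minkowski's convex body theorem, its span does not contain $(1,0)$. Hence the limits of $c_1/B,\dots,c_s/B$ are linearly independent.

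For large $j$, let $\Gamma$ be the group generated by $c_1,\dots,c_s$, and define $w\in U^\perp$ by $c_i\cdot w=t_i$. Then $\beta=\alpha-w\in G$, and
$$\Lambda_j'=\{(c\cdot w/a,\ c/B):c\in\Gamma\}. \tag{14}$$
So $b\in\Gamma$ and $b\cdot w=a$. By the independence of the limits, (R1) holds with a constant $K$ that does not depend on $j$.

**Claim 3.3.** *For any fixed $J$ and $\epsilon$, condition (R2) holds for all large $j$.*

PROOF. As $a\to0$, we have $W\ge1$ for large $j$. Let $(a',b')$ satisfy the hypotheses in (R2). Then $|a'|\le C_0Ja/\epsilon$ and $|Pb'|\le C_0JB/\sqrt\epsilon$. After subtracting an element of $\Gamma$ from $b'$, we may assume that $|b'|\le|Pb'|+dKB$. Now $(a'+b'\cdot w,\,b')\in\Lambda$, and the length of the corresponding vector of $\Lambda_j$ is bounded in terms of $d,K,J,\epsilon$ alone. For large $j$ this vector lies in $\Lambda_j'$. By (14), $b'\in\Gamma$ and $a'=0$. □

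For each $J\ge1$ take $\epsilon_J=2^{-J}\eta/10$, and choose $j$ so large that Lemma 3.1 applies and $N\ge J$. Let $E_J$ be the resulting open set, and put $E=\bigcup_JE_J$. Then $\mu(E)\le\sum8\epsilon_J<\eta$. For every $x$ and $J$ there is an $n>J$ for which the measure in (13) is at least $\frac12-C_1/J$. □

By Theorem 2.2(c), the constant $\frac12$ in (13) cannot be increased. Combining the two theorems, we see that for ergodic $\alpha$ the worst asymptotic error
$$\sup_f\ \operatorname*{ess\,sup}_x\ \limsup_{n\to\infty}e_n(f,x)$$
is $0$ if $\alpha$ is badly approximable, and is exactly $\frac12$ otherwise.

## 4 The Largest Tile of a Typical Rotation

In this section $\alpha$ is chosen at random from $\mathbb T^d$. The idea of the first proof is that each direction in which a tile is wide forces a new Diophantine coincidence.

**Theorem 4.1.** *For all $n\ge1$ and $T>0$,*
$$\mu\{\alpha:nv^*(n)\ge T\}\ll T^{-(d+1)/2}.$$

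PROOF. The case $n=1$ is trivial. By (4), it is enough to prove the estimate with $v^*(n)$ replaced by the volume of $Q=Q(0,n)$.

Given linearly independent $b_1,\dots,b_d\in\mathbb Z^d$, let $\Gamma_i$ be the group generated by $b_1,\dots,b_{i-1}$, and let $U_i,P_i,G_i,\Delta_i$ be the objects attached to it. The vectors $b_i^*=P_ib_i$ are orthogonal, and $\Delta_i=\prod_{l<i}|b_l^*|$. Define recursively
$$w_1=0,\qquad a_i=\langle b_i\cdot(\alpha-w_i)\rangle,\qquad w_{i+1}=w_i+a_ib_i^*/|b_i^*|^2.$$
Then $w_i\perp U_i$ and $\alpha-w_i\in G_i$. Let $r_i\in2^{\mathbb Z}$ be defined by
$$r_i/2<\max_{u\in Q}|P_iu|\le r_i.$$
We have $\sqrt d\ge r_1\ge\dots\ge r_d$. Since $|u\cdot b_i^*|\le r_i|b_i^*|$ on $Q$, we also have $\operatorname{vol}Q\le2^dr_1\cdots r_d$. Note that $w_i$ and $r_i$ do not depend on $b_i,\dots,b_d$.

**Claim 4.2.** *There is a constant $C_2=C_2(d)\ge\sqrt d$ such that, for every ergodic $\alpha$, the $b_i$ can be chosen with*
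$$0<|b_i^*|\le\frac{C_2}{r_i},\qquad|a_i|\le\frac{C_2\,r_1^2}{n\,r_i^2\,\Pi_i},\qquad\text{where }\ \Pi_i=\Delta_i\prod_{l<i}r_l. \tag{15}$$

PROOF. Suppose that $b_1,\dots,b_{i-1}$ have been chosen. The constant may grow at each of the $d$ steps. Put
$$S=\frac{r_1^2}n+\sum_{l<i}\frac{|a_l|\,r_l}{|b_l^*|}.$$
Then $|w_i|\le S/r_i$, and $|u\cdot w_i|\le S$ for $u\in Q$. By (15), the $l$th term of the sum is $\ll r_1^2/(n\Pi_{l+1})$, and $\Pi_{l+1}=\Pi_l\,r_l|b_l^*|\ll\Pi_l$. Hence $S\ll r_1^2/(n\Pi_i)$.

Choose $u\in Q$ such that $y=P_iu$ has $|y|>r_i/2$. We apply Lemma 2.3 to $\Gamma_i$ and $y$, with
$$\beta=\alpha-w_i,\qquad t=W=\frac{r_i^2}{32S},\qquad r=\frac{r_i}4.$$
Suppose that (7) had a solution $(k,m)$. Then $0<k<2W\le n$. With $z=k\beta+m\in U_i$ we would have
$$|u-k\alpha-m|^2-|u|^2=|z-y|^2-|y|^2+k^2|w_i|^2-2k\,u\cdot w_i<\Big(\frac1{16}-\frac14+\frac1{256}+\frac18\Big)r_i^2<0.$$
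This contradicts $u\in Q$. So there are $b\in\mathbb Z^d$ and $a\equiv b\cdot\beta$ with $|a|\ll S/r_i^2$, $|P_ib|\ll1/r_i$ and $b\cdot y-at\notin\mathbb Z$.

If $P_ib\ne0$, take $b_i=b$. Otherwise $b\cdot y=0$, so $a\ne0$. In that case choose a coordinate vector $e$ with $P_ie\ne0$ and an integer $j$ with $|e\cdot\beta+ja|\le|a|$, and take $b_i=e+jb$. Then $0<|b_i^*|\le1\ll1/r_i$. In both cases $|a_i|\le|a|\ll S/r_i^2$, which gives (15). □

Now fix $j\le d$ and numbers $r_1\ge\dots\ge r_j$ in $2^{\mathbb Z}\cap(0,\sqrt d]$. Let $X(r_1,\dots,r_j)$ be the set of $\alpha$ for which some $b_1,\dots,b_j$ satisfy (15) for all $i\le j$, with these values of $r_i$. Put
$$q_i=\frac{r_1}{n\,r_i^{d+1}}.$$
We show that
$$\mu(X(r_1,\dots,r_j))\ll q_1q_2\cdots q_j. \tag{16}$$

For fixed independent $b_1,\dots,b_j$, the numbers $b_i\cdot\alpha$ are independent and uniform modulo $1$, and $w_i$ is a function of the first $i-1$ of them. So $a_1,\dots,a_j$ are independent and uniform on $(-\frac12,\frac12]$. The conditions (15) depend on $b_i$ only through its class modulo $\Gamma_i$. Given $b_1,\dots,b_{i-1}$, there are $\ll\Delta_ir_i^{-(d+1-i)}$ admissible classes, by (6). The product of this number and the bound for $|a_i|$ in (15) is
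$$\ll\frac{r_1^2}{n\,r_i^{d+3-i}\prod_{l<i}r_l}\le q_i.$$
Here there is equality for $i=1$, and for $i\ge2$ we used $\prod_{l<i}r_l\ge r_1r_i^{i-2}$. The bound does not depend on $b_1,\dots,b_{i-1}$. Summing over $b_j,b_{j-1},\dots,b_1$ in turn gives (16).

Finally, suppose that $n\operatorname{vol}Q\ge T$, and take the $r_i$ given by Claim 4.2. Then $q_1\le\dots\le q_d$, and
$$q_1^2q_2\cdots q_d=(nr_1\cdots r_d)^{-(d+1)}\ll T^{-(d+1)}.$$
Let $j$ be the largest index with $q_j\le1$, or $j=1$ if there is none. Discarding the factors with $i>j$, which exceed $1$, we get
$$q_2,\dots,q_j\le1,\qquad q_1\ll T^{-(d+1)/2}(q_2\cdots q_j)^{-1/2}.$$
The numbers $q_1,\dots,q_j$ lie in $n^{-1}2^{\mathbb Z}$ and determine $r_1,\dots,r_j$. Summing (16) first over $q_1$, we bound the required measure by a constant times
$$T^{-(d+1)/2}\sum_{j=1}^d\ \sum_{q_2,\dots,q_j\le1}(q_2\cdots q_j)^{1/2}\ll T^{-(d+1)/2}.\qquad\square$$

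For the lower bound we use the Khintchine–Groshev theorem [18]. It states that if $\psi$ is positive and nonincreasing and $\int_1^\infty B^{d-1}\psi(B)\,dB=\infty$, then for almost every $\alpha$ there are infinitely many $b\in\mathbb Z^d$ with $\|b\cdot\alpha\|<\psi(|b|)$.

Let $\phi:[1,\infty)\to[1,\infty)$ be nondecreasing, and consider the series
$$\sum_{n=1}^\infty\frac1{n\,\phi(n)^{(d+1)/2}}. \tag{17}$$

**Lemma 4.3.** *If (17) diverges, there is a positive function $\epsilon(B)=o(1/\phi(B^{d+2}))$, as $B\to\infty$, with the following property. For almost every $\alpha$ and every $J$, there are infinitely many $b\in\mathbb Z^d$ such that $a=\langle b\cdot\alpha\rangle\ge|b|^{-d-1}$ and Lemma 3.1 applies with*
$$K=1,\qquad\Gamma=\mathbb Zb,\qquad w=ab/|b|^2,\qquad\epsilon=\epsilon(|b|).$$
*Along these $b$ we have $a\to0$.*

PROOF. Put $p(B)=\phi(B^{d+2})^{-(d+1)/2}$ and $S(B)=1+\int_1^Bp(t)\,dt/t$. Then $S(B)\to\infty$. Define
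$$\psi(B)=\frac{p(B)}{B^dS(B)},\qquad\epsilon(B)=\frac{S(B)^{-1/(d+1)}}{\phi(B^{d+2})}.$$
The function $\psi$ is decreasing, and
$$\frac{\psi}{\epsilon}\le\frac{\psi}{\epsilon^{(d+1)/2}}=B^{-d}S^{-1/2}. \tag{18}$$
Since $B^{d-1}\psi=S'/S$ almost everywhere, we have
$$\int_1^\infty B^{d-1}\psi\,dB=\infty,\qquad\int_1^\infty B^{d-1}\psi S^{-1/2}\,dB<\infty. \tag{19}$$

So for almost every $\alpha$ there are infinitely many $b$ with $0<a<\psi(|b|)$. We may assume that the integer $l=b\cdot\alpha-a$ is coprime to the greatest common divisor $g$ of the entries of $b$. Indeed, dividing $(l,b)$ by a common factor preserves the inequality. It leaves infinitely many distinct solutions, because the values of $a$ are nonzero and tend to $0$.

Write $B=|b|$, and fix $J$. Condition (R1) is clear. For large $B$ we have $a\ge B^{-d-1}$ and $\epsilon\le\frac1{10}$, and (18) gives $W=\epsilon/(Ja)\ge1$. Let $(a',b')$ satisfy the hypotheses in (R2), so that
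$$|a'|\le C_0J\psi/\epsilon,\qquad|Pb'|\le C_0JB/\sqrt\epsilon.$$

Suppose first that $Pb'=0$. Then $b'=(i/g)b$ for an integer $i$, and $a'\equiv il/g$. By (18), $|a'|<1/B\le1/g$ for large $B$. Hence $a'=0$ and $g$ divides $i$, as (R2) requires.

It remains to exclude $Pb'\ne0$. For a given $b$, let $X_b$ be the set of $\alpha$ for which $\|b\cdot\alpha\|<\psi(B)$ and some $b'$ with $0<|Pb'|\le C_0JB/\sqrt\epsilon$ satisfies $\|b'\cdot(\alpha-w)\|\le C_0J\psi/\epsilon$. By (6), there are $\ll_JB(B/\sqrt\epsilon)^{d-1}$ classes of such $b'$ modulo $\mathbb Zb$. For each of them, $b\cdot\alpha$ and $b'\cdot\alpha$ are independent and uniform modulo $1$, and $w$ is a function of the former. Therefore, by (18),
$$\mu(X_b)\ll_J\psi\cdot B^d\epsilon^{-(d-1)/2}\cdot\frac\psi\epsilon=\psi(B)S(B)^{-1/2}.$$
The right side is decreasing in $B$, so (19) gives $\sum_b\mu(X_b)<\infty$. Thus almost every $\alpha$ lies in only finitely many $X_b$. □

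**Theorem 4.4.** *Let $\phi:[1,\infty)\to[1,\infty)$ be nondecreasing. For almost every $\alpha$,*
$$\limsup_{n\to\infty}\frac{nv^*(n)}{\phi(n)}=\begin{cases}0,&\text{if (17) converges},\\ \infty,&\text{if (17) diverges}.\end{cases}$$

PROOF. If (17) converges, so does $\sum_j\phi(2^j)^{-(d+1)/2}$. Let $c>0$. By Theorem 4.1 and the Borel–Cantelli lemma, almost every $\alpha$ satisfies $2^jv^*(2^j)<c\,\phi(2^j)$ for large $j$. Since $v^*$ is nonincreasing, $nv^*(n)<2c\,\phi(n)$ for large $n$. Let $c\to0$ along a sequence.

If (17) diverges, fix $J\ge4C_1(d,1)$, take $b$ as in Lemma 4.3 with $B=|b|$ large, and let $n=\lceil N\rceil+1$. The sum in (10) is at least $\frac14$ and has at most $4W$ terms. Hence
$$nv^*(n)\ge\frac N{16W}=\frac1{16\,\epsilon(B)}.$$
Also $n\le3/a\le B^{d+2}$. So $nv^*(n)/\phi(n)\to\infty$ along these $n$, which tend to infinity. □

Taking $\phi(n)=(1+\log n)^\theta$ gives (3). It also follows that the exponent in Theorem 4.1 cannot be increased, since a larger exponent would contradict (3) by the first half of this proof.

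We now return to the algorithm.

**Theorem 4.5.** *For almost every $\alpha\in\mathbb T^d$ the following hold.*

(a) *If $f$ is measurable and $\Omega_f(\delta)=O((\log1/\delta)^{-\gamma})$ as $\delta\to0$, for some $\gamma>2/(d+1)$, then $F(\omega_x\restriction n,f)\to f$ in measure for almost every $x$.*

(b) *For every $\eta\in(0,1)$ there is an open set $E$ with $\mu(E)<\eta$ and $\Omega_{\chi_E}(\delta)=O((\log1/\delta)^{-2/(d+1)})$ that satisfies (13). If $\eta\le\frac12$, then $F(\omega_x\restriction n,\chi_E)$ converges in measure to $\chi_E$ for no $x$.*

PROOF. (a) By (3) and (8), almost every $\alpha$ satisfies $R_n=O(n^{-1/(d+1)})$, and also $nv^*(n)=O((\log n)^\theta)$ for every $\theta>2/(d+1)$. Fix such an $\alpha$, and choose $2/(d+1)<\theta<\theta'<\gamma$.

Divide $\mathbb T^d$ into cubes of side $1/L_j$, where $L_j=\lceil2^{2^j/(2d+2)}\rceil$. Summing over these cubes $I$, we have
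$$\sum_I\frac1{\mu(I)}\int_I\int_ID(f(y),f(z))\,dy\,dz\le2^d\,\Omega_f(\sqrt d/L_j).$$
So there is a function $g_j$, constant on each cube, for which $h_j=D(f,g_j)$ has integral $O(2^{-\gamma j})$. By the maximal ergodic theorem and the Borel–Cantelli lemma, almost every $x$ satisfies $\mathcal Mh_j(x)\le2^{-\theta'j}$ for large $j$.

Let $2^{2^j}\le n<2^{2^{j+1}}$. The algorithm predicts $g_j$ correctly except within distance $R_n$ of the faces of the cubes, so $e_n(g_j,x)\ll L_jR_n$. By (5),
$$e_n(f,x)\le nv^*(n)\,\mathcal Mh_j(x)+O(L_jR_n)+O(2^{-\gamma j}).$$
The first term is $O(2^{(\theta-\theta')j})$, and all three terms tend to $0$.

(b) Write $\gamma=2/(d+1)$, and apply Lemma 4.3 with $\phi(t)=(1+\log t)^\gamma$. For each $J$ choose one of the vectors it provides, of length $B_J$ so large that
$$B_J\ge3J2^J,\qquad N\ge J,\qquad\epsilon_J:=\epsilon(B_J)\le\frac{\eta\,2^{-J}}{10\,(\log B_J)^{\gamma}}.$$
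Let $E_J$ be the set given by Lemma 3.1, and put $E=\bigcup_JE_J$. As in Theorem 3.2, $\mu(E)<\eta$ and (13) holds.

For $|z|\le\delta<\frac12$, the definition of $E_J$ gives
$$\mu(E_J\triangle(E_J+z))\le\min(16\epsilon_J,\ 2JB_J\delta).$$
If $\delta\ge B_J^{-3}$, the first bound is $\ll2^{-J}(\log1/\delta)^{-\gamma}$. If $\delta<B_J^{-3}$, the second is at most $2^{-J}\delta^{1/3}$. Summing over $J$ gives the estimate for $\Omega_{\chi_E}$. □

**Example.** Let $C\subseteq[0,1]^2$ be the product of two middle-third Cantor sets, and let $\nu$ be its normalized Hausdorff measure. Bass [3] showed that $\nu$ is a Mycielski-regular measure. We can also use the points of $C$ as rotation vectors. Lines are $\nu$-null, so $\nu$-almost every $\alpha$ is ergodic. The badly approximable points of $C$ form a set of Hausdorff dimension $\ln4/\ln3$, by Kleinbock and Weiss [12], and this set is $\nu$-null, by Simmons and Weiss [17]. By Theorem 3.2, the Mycielski-regular rotations therefore form a subset of $C$ of full dimension and measure zero.

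### 4.1 Conclusion

For ergodic rotations of the flat torus, Mycielski-regularity, moderated Voronoi tessellations and bad approximability are the same property. For almost every rotation, the single exponent $2/(d+1)$ governs both the largest tile and the logarithmic smoothness needed for convergence. These results separate (1) from (2) for stationary samples, and make no claim about that implication for independent ones. The proof of Theorem 4.1 uses the curvature of Euclidean balls, and we have not determined the exponent for other norms.
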